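\documentclass[aps,prl,reprint,footinbib]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb,mathtools,braket}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CH}{C^{\mathrm{H}}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Holevo Bound of an Incompatible Model Determines Its Quantum Fisher Information Family up to One Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Holevo bound of multiparameter quantum estimation is determined by the family of quantum Fisher information (QFI) matrices $\F^\beta$ that runs from the symmetric logarithmic derivative (SLD) to the right logarithmic derivative. We solve the inverse problem for finite-dimensional, locally identifiable models of arbitrary rank. When the mean Uhlmann curvature vanishes, the bound is known to retain only the SLD QFI. We prove that in every other case the bound, as a function of the weight matrix, determines the whole family up to one rescaling $\beta\mapsto r\beta$, and we find exactly which factors $r$ occur. The rescaling amounts to a change of Planck's constant, and it allows a pure and a full-rank qutrit model to have the same Holevo bound for every weight. As a consequence, at a full-rank state with nonzero curvature, a channel preserves the Holevo bound for all weights if and only if its Petz map recovers the state and all its first derivatives. This equivalence fails for the SLD QFI. We also show that, for two or more parameters, the QFI families of two models are ordered if and only if their Holevo bounds are ordered in the presence of every pure qubit probe.
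\end{abstract}

\maketitle

A quantum probe that carries several parameters has no single precision. The errors of different parameters can be traded against each other, and a weight matrix specifies the preferred trade. For each weight, the Holevo bound~\cite{Holevo} gives the smallest weighted mean-squared error that collective measurements attain on many copies, under suitable regularity conditions~\cite{HM,YFG,YCH}. The dependence of this bound on the weight therefore records all the quadratic precision trade-offs of the probe.

These trade-offs have recently been expressed through quantum Fisher information (QFI). Yamagata introduced the $\beta$-logarithmic derivatives ($\beta$-LDs), which join the symmetric logarithmic derivative (SLD) at $\beta=0$ to the right logarithmic derivative (RLD) at $\beta=1$~\cite{Yamagata21}. Following a result for two-parameter qubit models~\cite{Niu}, Yamaguchi and Tajima proved that the $\beta$-LD QFI matrices jointly determine the Holevo bound of every locally identifiable finite-dimensional model~\cite{YT}. For a fixed weight and $m$ parameters, $\lceil m/2\rceil$ values of $\beta$ suffice~\cite{Yamagata26}, and for two parameters the bound is a maximum over $\beta$ alone~\cite{Sidhu,Yamagata26,Hamada}. The same family decides when one quantum Gaussian shift model can be converted into another by a channel~\cite{YTasym}.

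All these results pass from the QFI family to the precision. How much of the family can be recovered from the precision? There is reason to expect a large loss, since the family governs transformations with quantum outputs, whereas an estimate is classical. For one parameter the loss is indeed large: only the SLD QFI survives. The same is true whenever the mean Uhlmann curvature vanishes~\cite{Ragy,Suzuki}. For D-invariant models, on the other hand, the Holevo bound equals the RLD bound~\cite{Holevo,Suzuki}. We know of no answer outside these two special classes. A related question concerns sufficiency. In regular classical models, a statistic is sufficient exactly when it preserves the Fisher information. Quantum versions hold for metrics such as the Wigner--Yanase and Kubo--Mori metrics~\cite{JP,Gao}, but fail for the SLD QFI~\cite{Gao}, the metric that sets the mean-squared error of a single parameter.

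In this Letter, we determine exactly when two locally identifiable finite-dimensional models have the same Holevo bound for every weight. If the curvature is nonzero, however small, the two QFI families must agree up to a rescaling of $\beta$. No genericity assumption is needed. At full-rank states with nonzero curvature, this yields a sufficiency theorem in terms of attainable precision: a channel that loses no precision can be reversed on the state and its first derivatives.

The proof has two parts. An explicit formula first reads inverse QFI matrices off the second derivatives of the Holevo bound. This recovers an arc of the matrix curve $\beta\mapsto\F^\beta$, but not its parametrization. We then show, by an argument on a compact Riemann surface, that nonzero curvature leaves only linear changes of the parametrization.

\textit{\textbf{Holevo bound.}}---
A model is a differentiable family $\{\rho_\theta\}$ of states on a finite-dimensional Hilbert space, with $\theta$ in an open set $\Theta\subset\mathbb{R}^m$ and $m\geq2$. We work at a point $\theta_0$ and write $\rho$ both for the model and for the state $\rho_{\theta_0}$, which may have any rank. Unless stated otherwise, models are locally identifiable, meaning that the derivatives $\partial_j\rho$ are linearly independent. Models that are compared share their parameters, but their Hilbert spaces may differ.

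Let $\mathcal{X}_\rho$ consist of the Hermitian tuples $X=(X_1,\ldots,X_m)$ with $\Tr(\rho X_i)=0$ and $\Tr(X_i\partial_j\rho)=\delta_{ij}$, and put $Z(X)_{ij}\coloneqq\Tr(\rho X_iX_j)$. With $\mathbb{S}^m$ the real symmetric matrices, the feasible region and the Holevo bound for a real weight $G\geq0$ are
\begin{align}
\mathcal{V}_\rho&\coloneqq\{V\in\mathbb{S}^m\colon V\geq Z(X)\text{ for some }X\in\mathcal{X}_\rho\},\\
\CH_\rho(G)&\coloneqq\inf_{V\in\mathcal{V}_\rho}\Tr(GV).
\end{align}
For a model that is not locally identifiable, $\mathcal{X}_\rho$ is empty and the bound is $+\infty$.

\textit{\textbf{The $\beta$-LD QFI matrices.}}---
Write $\rho=\sum_k\mu_k\ket{k}\bra{k}$, and set $t_{kl}\coloneqq(\mu_k-\mu_l)/(\mu_k+\mu_l)$ whenever $\mu_k+\mu_l>0$. Grouping terms by the value of $t_{kl}$ puts the $\beta$-LD QFI~\cite{Yamagata21,YT} in the form
\begin{align}
\F_\rho^\beta&=\sum_{t\in[-1,1]}\frac{W_t}{1-\beta t},\label{eq:spectral}\\
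(W_t)_{ij}&\coloneqq\sum_{k,l\colon t_{kl}=t}\frac{2\braket{k|\partial_i\rho|l}\braket{l|\partial_j\rho|k}}{\mu_k+\mu_l}.\label{eq:Wt}
\end{align}
The sum is finite, $W_t\geq0$, and $W_{-t}=W_t^\top$. We regard $\F_\rho^\beta$ as a rational function of $\beta\in\mathbb{C}$ and define
\begin{align}
A_\rho(\beta)\coloneqq(\F_\rho^\beta)^{-1},\qquad a_z(\beta)\coloneqq z^\dag A_\rho(\beta)z
\end{align}
for $z\in\mathbb{C}^m$. On $(-1,1)$ we have $\F_\rho^\beta\geq\F_\rho^0/2>0$, so the rational function $A_\rho$ has no pole in $[-1,1]$. It satisfies $A_\rho(-\beta)=A_\rho(\beta)^\top$. Dots denote derivatives with respect to $\beta$.

Theorem~1 of Ref.~\cite{YT} states that a real symmetric $V$ lies in $\mathcal{V}_\rho$ if and only if $V\geq A_\rho(\beta)$ for all $\beta\in[0,1)$. By transposition and continuity, this reads
\begin{align}
\mathcal{V}_\rho&=\{V\in\mathbb{S}^m\colon z^\dag Vz\geq h_\rho(z)\ \text{for all }z\in\mathbb{C}^m\},\label{eq:YT}\\
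h_\rho(z)&\coloneqq\max_{\beta\in[-1,1]}a_z(\beta).
\end{align}
We also need the following facts. They are essentially known~\cite{Sidhu,Yamagata26,Hamada}, and the Supplemental Material proves them in the form used here.

\begin{lemma}\label{lem:known}
For every $z\in\mathbb{C}^m$:
(a) $a_z$ is concave on $[-1,1]$, and either $A_\rho(\beta)z$ is affine in $\beta$ or $\ddot a_z<0$ throughout $(-1,1)$;
(b) $\CH_\rho(G_z)=h_\rho(z)$, where $G_z\coloneqq\re(zz^\dag)$.
\end{lemma}

In terms of the SLDs $L_j$, the mean Uhlmann curvature is $\mathcal{U}_{ij}\coloneqq\Tr(\rho[L_i,L_j])/(2\ii)$. Equation~\eqref{eq:spectral} gives
\begin{align}
\dot\F_\rho^{\,0}=\sum_t tW_t=\ii\,\mathcal{U}.
\end{align}
We call a model \emph{incompatible} if $\mathcal{U}\neq0$, equivalently $\dot A_\rho(0)\neq0$, and \emph{compatible} otherwise.

For real $z$, the function $a_z$ is even and concave, so $h_\rho(z)=z^\top A_\rho(0)z$. Thus $h_\rho$ determines the SLD QFI. By concavity, the model is compatible exactly when $h_\rho(z)=z^\dag A_\rho(0)z$ for all complex $z$. This recovers the known case~\cite{Ragy,Suzuki}: a compatible model shares its Holevo bound precisely with the compatible models that have the same SLD QFI.

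\textit{\textbf{Main result.}}---
For an incompatible model, define
\begin{align}
t_\rho&\coloneqq\max\{t\colon W_t\neq0\}\in(0,1],\\
b_\rho&\coloneqq\min\{\beta\in[0,1]\colon\dot A_\rho(\beta)\leq0\},
\end{align}
with $b_\rho\coloneqq\infty$ if the set is empty. Since $\dot A_\rho(0)$ is nonzero and traceless, $b_\rho>0$. When $b_\rho$ is finite, the constraints $V\geq A_\rho(\beta)$ with $b_\rho<\beta\leq1$ are redundant. Put
\begin{align}
R_\rho\coloneqq
\begin{cases}
\{-1,1\}&(b_\rho=\infty),\\
\{r\in\mathbb{R}\colon b_\rho\leq|r|\leq1/t_\rho\}&(b_\rho\leq1).
\end{cases}
\end{align}

\begin{theorem}\label{thm:main}
Let $\rho$ and $\sigma$ be locally identifiable finite-dimensional models of any rank, with $\rho$ incompatible. The following are equivalent:
\begin{enumerate}
\item[(i)] $\CH_\sigma(G)=\CH_\rho(G)$ for every $G>0$;
\item[(ii)] $\mathcal{V}_\sigma=\mathcal{V}_\rho$;
\item[(iii)] for some $r\in R_\rho$, identically in $\beta$,
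\begin{align}
\F_\sigma^\beta=\F_\rho^{r\beta}.\label{eq:main}
\end{align}
\end{enumerate}
Moreover, every $r\in R_\rho$ is realized by some model $\sigma$.
\end{theorem}

We prove the theorem in the last section, after three comments and its applications.

First, the remaining freedom has a physical meaning. Reference~\cite{YT} writes $\F_\rho^\beta=T^\top(K-\ii\beta\Omega)^{-1}T$, where $K$ and $\Omega$ contain the mean anticommutators and commutators of a basis of observables, and $T$ contains their responses to $\theta$. Equation~\eqref{eq:main} replaces $\Omega$ by $r\Omega$ at fixed noise and response. In the Gaussian limit model this is a rescaling of Planck's constant, with $r=-1$ corresponding to complex conjugation.

Second, the Holevo bound contains spectral information. It fixes the matrices $W_t$, and it fixes their positions $t$ up to a common factor. If $b_\rho=\infty$, it therefore determines the set of ratios $\mu_k/\mu_l$ over all pairs of levels coupled by some $\partial_j\rho$. For a faithful state it then also determines every symmetric monotone metric, such as the Kubo--Mori metric $\sum_t(\artanh t/t)W_t$.

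Third, a small set of weights is often enough. The proof obtains Eq.~\eqref{eq:main}, for some real $r\neq0$, from equality of the bounds at the weights $G_z$, $z\in U$, where $U$ is any nonempty open subset of
\begin{align}
\mathcal{I}_\rho\coloneqq\{z\in\mathbb{C}^m\colon\dot a_z(1)<0<\dot a_z(-1)\}.\label{eq:interior}
\end{align}
For $m=2$, this covers an arbitrarily small neighborhood of any weight $G>0$ at which $\CH_\rho(G)$ exceeds the RLD bound. These statements concern exact data, and we make no claim about stability under errors.

\textit{\textbf{Reversibility and comparison of models.}}---
Let $\Phi$ be a parameter-independent channel, let $\sigma_\theta\coloneqq\Phi(\rho_\theta)$, and call $\Phi$ \emph{lossless at $\theta_0$} if $\CH_\sigma(G)=\CH_\rho(G)$ for every $G>0$. For faithful $\rho$, we restrict the output space to the support of $\sigma$. The Petz map
\begin{align}
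\mathcal{P}(X)\coloneqq\rho^{1/2}\Phi^*(\sigma^{-1/2}X\sigma^{-1/2})\rho^{1/2}
\end{align}
is then a channel with $\mathcal{P}(\sigma)=\rho$.

\begin{theorem}\label{thm:petz}
Let $\rho$ be locally identifiable and incompatible at $\theta_0$.
\begin{enumerate}
\item[(a)] $\Phi$ is lossless at $\theta_0$ if and only if $\F_\sigma^\beta=\F_\rho^\beta$ for all $\beta$.
\item[(b)] If $\rho$ is faithful, this holds if and only if $\mathcal{P}(\partial_j\sigma)=\partial_j\rho$ for all $j$.
\item[(c)] Suppose that $\Theta$ is connected, that $\rho_\theta$ is $C^1$ and faithful on $\Theta$, and that it is locally identifiable and incompatible on a dense subset $\Theta'$. Then $\Phi$ is lossless at every point of $\Theta'$ if and only if some channel maps $\sigma_\theta$ to $\rho_\theta$ for all $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

For a faithful real-analytic family on connected $\Theta$, the set $\Theta'$ exists as soon as the family is locally identifiable and incompatible at one point. The new step in Theorem~\ref{thm:petz} is (a). Passing from preserved monotone metrics to recovery follows the ideas of Refs.~\cite{Petz,JP,Gao}.

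One pair of parameters with $\mathcal{U}_{ij}\neq0$ thus forces reversibility in \emph{all} parameter directions. For example, take a faithful product model whose first factor is incompatible and carries $(\theta_1,\theta_2)$. Let the second factor $\omega$ carry only $\theta_3$, with $[\omega,\partial_3\omega]\neq0$. Measuring the SLD of $\omega$ preserves the entire SLD QFI matrix, but it lowers $(\F^\beta)_{33}$ for $0<|\beta|<1$. By Theorem~\ref{thm:petz}, it strictly increases the Holevo bound for some weight, although $\theta_3$ is encoded in a separate system.

The factor $r$ becomes visible if a second probe is available. Let $\tau$ be an auxiliary model with the same parameters, not necessarily identifiable by itself, and write $\rho\otimes\tau$ for the model $\{\rho_\theta\otimes\tau_\theta\}$.

\begin{theorem}\label{thm:order}
Let $\rho$ and $\sigma$ be locally identifiable models with $m\geq2$, compatible or not. Then $\F_\rho^\beta\geq\F_\sigma^\beta$ for all $\beta\in(-1,1)$ if and only if
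\begin{align}
\CH_{\rho\otimes\tau}(G)\leq\CH_{\sigma\otimes\tau}(G)
\end{align}
for every $G\geq0$ and every pure qubit model $\tau$.
\end{theorem}

The order of QFI families that governs Gaussian convertibility~\cite{YTasym} can therefore be tested by mean-squared errors alone. Auxiliary systems play a similar role in quantum Blackwell theorems~\cite{Shmaya,Buscemi}, and a related activation by a second input appears in Ref.~\cite{YTasym}. Theorems~\ref{thm:petz} and~\ref{thm:order} are proved in the Supplemental Material.

\textit{\textbf{A pure and a mixed model with the same Holevo bound.}}---
Factors $|r|\neq1$ already occur in two-parameter submodels of the qutrit example in Ref.~\cite{YT}. Take $\rho=\diag(p,q,q)$ with $p>q\geq0$ and $p+2q=1$, and put
\begin{align}
s\coloneqq\frac{p-q}{p+q}\in(0,1],\qquad\kappa\coloneqq\frac{4(p-q)^2}{p+q}.
\end{align}
Let $H_1=\ket{0}\bra{1}+\ket{1}\bra{0}$, $H_2=-\ii\ket{0}\bra{1}+\ii\ket{1}\bra{0}$ and $H_3=\ket{0}\bra{2}+\ket{2}\bra{0}$. For $0<c<1$, we rotate $\rho$ with the two generators $H_1/\sqrt\kappa$ and $(cH_2+\sqrt{1-c^2}\,H_3)/\sqrt\kappa$. At $\theta=0$, Eq.~\eqref{eq:spectral} yields
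\begin{align}
\F_\rho^\beta=\frac{1}{1-x^2}
\begin{pmatrix}1&\ii cx\\-\ii cx&1\end{pmatrix},\qquad x\coloneqq s\beta.
\end{align}
Changing the purity at fixed $c$ thus rescales $\beta$.

The eigenvectors of $A_\rho(\beta)$ do not depend on $\beta$, and its eigenvalues are $(1-x^2)/(1\pm cx)$. On $[0,1]$, the eigenvalue with the plus sign decreases. The derivative of the other has the sign of $cx^2-2x+c$, so it is nonpositive exactly when
\begin{align}
x\geq x_0\coloneqq\frac{1-\sqrt{1-c^2}}{c}.
\end{align}
Hence $b_\rho=x_0/s$ for $s\geq x_0$, and $b_\rho=\infty$ otherwise. Since $t_\rho=s$, Theorem~\ref{thm:main} shows that all models with $x_0\leq s\leq1$ have the same Holevo bound for every weight. For $s<x_0$, the bound determines $s$.

For instance, $c=4/5$ gives $x_0=1/2$. The models based on
\begin{align}
\diag(3/5,1/5,1/5)\quad\text{and}\quad\diag(1,0,0)
\end{align}
then have identical feasible regions, although the first has a finite RLD QFI and the second does not. At $G=I$, Lemma~\ref{lem:known} gives $5/2$ for both, in agreement with the pure-state value $4/(1+\sqrt{1-c^2})$~\cite{Matsumoto}.

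The incompatibility measure of Ref.~\cite{Carollo}, the largest eigenvalue of $\ii(\F_\rho^0)^{-1}\mathcal{U}$, equals $cs$ here. It varies by the factor $1/x_0$ among models with identical trade-offs, and this factor diverges as $c\to0$. So the Holevo bound fixes the curvature up to scale, but need not fix its size.

\textit{\textbf{Proof of Theorem~\ref{thm:main}.}}---
Since $\CH_\rho(G)=\inf_{\epsilon>0}\CH_\rho(G+\epsilon I)$, condition (i) extends to all $G\geq0$. Lemma~\ref{lem:known}(b) then gives $h_\sigma=h_\rho$. This implies (ii) by Eq.~\eqref{eq:YT}, and (ii) implies (i) by definition. We must therefore decide when $h_\sigma=h_\rho$.

For an incompatible model,
\begin{align}
\dot A_\rho(\beta)\neq0\qquad\text{for every }\beta\in[-1,1].\label{eq:nonzero}
\end{align}
Indeed, $\dot A_\rho(\beta)=0$ implies $\dot A_\rho(-\beta)=0$ by transposition, and concavity places $\dot A_\rho(0)$ between these two matrices. Consequently,
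\begin{align}
\mathcal{O}_\rho\coloneqq\{z\in\mathbb{C}^m\colon\dot a_z(1)\neq0,\ \dot a_z(-1)\neq0\}
\end{align}
is open and dense. For $z\in\mathcal{O}_\rho$, the function $a_z$ has a unique maximizer $\beta_\rho(z)$ in $[-1,1]$. It equals $1$ if $\dot a_z(1)>0$, and $-1$ if $\dot a_z(-1)<0$. Otherwise $z\in\mathcal{I}_\rho$, the maximizer is interior, and $\ddot a_z<0$ by Lemma~\ref{lem:known}(a). For a compatible model, we set $\mathcal{O}_\rho\coloneqq\mathbb{C}^m$ and $\beta_\rho(z)\coloneqq0$.

\begin{lemma}[Inversion formula]\label{lem:inversion}
The functions $h_\rho$ and $\beta_\rho$ are real analytic on $\mathcal{O}_\rho$. Define there the matrices of Wirtinger derivatives
\begin{align}
P_{ij}\coloneqq\frac{\partial^2h_\rho}{\partial\bar z_i\,\partial z_j},\qquad
Q_{ij}\coloneqq\frac{\partial^2h_\rho}{\partial\bar z_i\,\partial\bar z_j}.
\end{align}
Then
\begin{align}
A_\rho\bigl(\beta_\rho(z)\bigr)=P-(QQ^\dag)^{1/2}.\label{eq:inversion}
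\end{align}
\end{lemma}

\begin{proof}
If the model is compatible, or if $\beta_\rho(z)=\pm1$, then $\beta_\rho$ is locally constant. In that case $h_\rho$ is locally a Hermitian form, with $P=A_\rho(\beta_\rho)$ and $Q=0$.

Otherwise, $\beta_\rho(z)$ solves $z^\dag\dot A_\rho(\beta)z=0$, and $\lambda\coloneqq-\ddot a_z(\beta_\rho(z))>0$. The implicit function theorem gives analyticity, together with
\begin{align}
\frac{\partial\beta_\rho}{\partial\bar z_j}=\frac{(\dot A_\rho z)_j}{\lambda},\qquad
\frac{\partial\beta_\rho}{\partial z_j}=\frac{\overline{(\dot A_\rho z)_j}}{\lambda},
\end{align}
where all matrices are evaluated at $\beta_\rho(z)$. Stationarity gives $\partial h_\rho/\partial\bar z_i=(A_\rho z)_i$. Differentiating again and writing $w\coloneqq\dot A_\rho z/\sqrt\lambda$, we find
\begin{align}
P=A_\rho+ww^\dag,\qquad Q=ww^\top.
\end{align}
Finally, $QQ^\dag=\|w\|^2ww^\dag$ has the positive square root $ww^\dag$.
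\end{proof}

The right-hand side of Eq.~\eqref{eq:inversion} depends only on the Holevo bound. It supplies a matrix of the family without its label $\beta$. The next lemma restores the labels.

\begin{lemma}[Rigidity]\label{lem:rigidity}
Let $\rho$ be incompatible. Suppose that $\F_\rho^{\beta_n}=\F_\sigma^{\gamma_n}$ for an infinite sequence of pairs $(\beta_n,\gamma_n)\in(-1,1)^2$ with distinct $\beta_n$. Then there is a real $r\neq0$ such that $\F_\sigma^\gamma=\F_\rho^{r\gamma}$ for all $\gamma$.
\end{lemma}

\begin{proof}
Since $\Tr W_{-t}=\Tr W_t$, we have $\Tr\F_\rho^\beta=f_\rho(\beta^2)$, where
\begin{align}
f_\rho(x)&\coloneqq\sum_t\frac{\Tr W_t}{1-t^2x},\\
\im f_\rho(x)&=\im x\,\sum_t\frac{t^2\Tr W_t}{|1-t^2x|^2}.\label{eq:pick}
\end{align}
Incompatibility makes $f_\rho$ nonconstant. It therefore takes infinitely many values at the points $\beta_n^2$, so $f_\sigma$ is nonconstant too. By Eq.~\eqref{eq:pick}, both rational functions map each open half-plane, upper and lower, into itself. Let $\hat{\mathbb{R}}\coloneqq\mathbb{R}\cup\{\infty\}$. For $f=f_\rho$ or $f_\sigma$, it follows that $f^{-1}(\hat{\mathbb{R}})=\hat{\mathbb{R}}$. At a point of $\hat{\mathbb{R}}$ where $f$ has multiplicity $k$, this preimage consists of $k$ crossing arcs, so $k=1$. Thus $f$ is locally biholomorphic at every point of the circle $\hat{\mathbb{R}}$, and it preserves the orientation of that circle.

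The given pairs lie on the algebraic curve $f_\rho(\beta^2)=f_\sigma(\gamma^2)$. Choose an irreducible component containing infinitely many of them, and let $\Sigma$ be the normalization of its projective closure. This is a compact connected Riemann surface on which $\beta$ and $\gamma$ are meromorphic functions. The entries of $\F_\rho^\beta-\F_\sigma^\gamma$ are meromorphic and have infinitely many zeros, so
\begin{align}
\F_\rho^\beta=\F_\sigma^\gamma\qquad\text{on }\Sigma.\label{eq:onSigma}
\end{align}
The function $\beta$ is nonconstant, and hence so is $\gamma$. Put $x\coloneqq\beta^2$ and $y\coloneqq\gamma^2$.

We claim that $x$ and $y$ are real with opposite signs at only finitely many points of $\Sigma$. At such a point, one of $\beta,\gamma$ is real and the other is imaginary. By Eq.~\eqref{eq:spectral} and $W_{-t}=\overline{W_t}$, a QFI matrix is Hermitian at a real argument and has real entries at an imaginary argument. Away from its finitely many poles, the common matrix in Eq.~\eqref{eq:onSigma} is therefore symmetric at such a point. But $\F_\rho^\beta-(\F_\rho^\beta)^\top$ is a nonzero rational function of $\beta$, because its derivative at the origin is $2\ii\,\mathcal{U}$. It has finitely many zeros, which proves the claim.

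Now let $p\in\Sigma$ satisfy $x(p)\in\{0,\infty\}$. From $f_\sigma(y)=f_\rho(x)$ we get $y(p)\in\hat{\mathbb{R}}$. Near $p$ we can thus write $y=\psi(x)$, where $\psi=f_\sigma^{-1}\circ f_\rho$ is a local biholomorphism that preserves $\hat{\mathbb{R}}$ and its orientation. Since $x$ is an open map, it takes every real value $\xi$ close to $x(p)$ at some point close to $p$. By the claim, $\psi(\xi)$ has the sign of $\xi$ for all real $\xi\neq x(p)$ sufficiently close to $x(p)$. Along the oriented circle $\hat{\mathbb{R}}$, the sign changes from negative to positive only at $0$, and from positive to negative only at $\infty$. Hence $y(p)=x(p)$. As $\psi$ is locally biholomorphic, $x/y$ is finite and nonzero at $p$.

The same reasoning applies when $y(p)\in\{0,\infty\}$. So $x/y$ has neither zeros nor poles on the compact surface $\Sigma$, and it is constant. Therefore $\beta=r\gamma$ on $\Sigma$ for a constant $r\neq0$, which is real because the given pairs are real. Equation~\eqref{eq:onSigma} completes the proof.
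\end{proof}

We can now derive Eq.~\eqref{eq:main}. Suppose first that $h_\sigma=h_\rho$ on a nonempty open set $U\subset\mathcal{I}_\rho$. Choose an open ball in $U\cap\mathcal{O}_\sigma$. On this ball, Lemma~\ref{lem:inversion} gives
\begin{align}
A_\rho\bigl(\beta_\rho(z)\bigr)=A_\sigma\bigl(\beta_\sigma(z)\bigr).\label{eq:match}
\end{align}
If $\beta_\rho$ had a constant value $\beta_0$ there, the Hermitian form $z^\dag\dot A_\rho(\beta_0)z$ would vanish on the ball, contradicting Eq.~\eqref{eq:nonzero}. So the continuous function $\beta_\rho$ takes infinitely many values in $(-1,1)$. Only finitely many of them can be paired with $\beta_\sigma(z)=\pm1$, because $A_\rho$ is a nonconstant rational function. Lemma~\ref{lem:rigidity} now yields Eq.~\eqref{eq:main} with a real $r\neq0$. This also proves the third comment after the theorem.

Suppose next that $h_\sigma=h_\rho$ everywhere. Then $\sigma$ is incompatible too, since $h$ determines compatibility. If $A_\rho$ is not affine, some column $A_\rho(\beta)e_j$ is not affine. By Lemma~\ref{lem:known}(a), $a_{e_j}$ is then even and strictly concave, so $e_j\in\mathcal{I}_\rho$, and the preceding paragraph applies with $U=\mathcal{I}_\rho$. If $A_\sigma$ is not affine, we exchange the two models. If both are affine, Eq.~\eqref{eq:match} holds at any $z\in\mathcal{O}_\rho\cap\mathcal{O}_\sigma$, with both maximizers in $\{-1,1\}$. Transposing it matches the other two endpoints as well, so $A_\sigma(\beta)=A_\rho(\pm\beta)$. Thus Eq.~\eqref{eq:main} holds in every case.

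It remains to identify the admissible factors. Assume Eq.~\eqref{eq:main} with a real $r\neq0$. The poles $\pm1/(rt_\rho)$ of $\F_\sigma^\beta$ cannot lie in $(-1,1)$, so $|r|\leq1/t_\rho$. Moreover,
\begin{align}
h_\sigma(z)=\max_{|\beta|\leq|r|}z^\dag A_\rho(\beta)z.
\end{align}
For $|r|=1$ this equals $h_\rho(z)$. Otherwise, put $\ell\coloneqq\min\{1,|r|\}$ and $\ell'\coloneqq\max\{1,|r|\}$. Lemma~\ref{lem:known}(a), applied to $\rho$ or to $\sigma$, shows that $a_z$ is concave on $[-\ell',\ell']$. Its maxima over $[-\ell,\ell]$ and $[-\ell',\ell']$ agree exactly when $\dot a_z(\ell)\leq0\leq\dot a_z(-\ell)$. Since $\dot A_\rho(-\ell)=-\dot A_\rho(\ell)^\top$, this holds for all $z$ exactly when $\dot A_\rho(\ell)\leq0$, that is, when $b_\rho\leq\min\{1,|r|\}$. Hence $h_\sigma=h_\rho$ if and only if $r\in R_\rho$, and (i)--(iii) are equivalent.

Finally, we realize each $r\in R_\rho$. For $v\in\mathbb{C}^m$ and $s\in[-1,1]$, consider the qubit state and derivatives
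\begin{align}
\tau=\frac12\begin{pmatrix}1+s&0\\0&1-s\end{pmatrix},\qquad
\partial_j\tau=\frac{1}{\sqrt2}\begin{pmatrix}0&v_j\\\bar v_j&0\end{pmatrix}.
\end{align}
They come from a unitary model if $s\neq0$, and from a linear model if $s=0$. Equation~\eqref{eq:spectral} gives
\begin{align}
\F_\tau^\beta=\frac{vv^\dag}{1-\beta s}+\frac{\bar vv^\top}{1+\beta s}.\label{eq:qubit}
\end{align}
Decompose each $W_t$ with $t>0$ into terms $vv^\dag$, and decompose $W_0$ into terms $2vv^\top$ with real $v$. For each term, take the qubit above with $s=rt$, which is allowed because $|r|t_\rho\leq1$. The QFI is additive under tensor products, since $\beta$-LDs add and have zero mean. The product $\sigma$ of these qubit models therefore satisfies Eq.~\eqref{eq:main}, and it is locally identifiable because $\F_\sigma^0=\F_\rho^0>0$. This proves Theorem~\ref{thm:main}.\hfill$\square$

\clearpage
\onecolumngrid
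\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\large\bf Supplemental Material}
\end{center}

Define
\begin{align}
\mathbb{J}_\rho^\beta(Y)\coloneqq\frac{1-\beta}{2}\,Y\rho+\frac{1+\beta}{2}\,\rho Y.
\end{align}
This map multiplies $\ket{l}\bra{k}$ by $(\mu_k+\mu_l)(1-\beta t_{kl})/2$. For $|\beta|<1$, it is invertible on the span of the matrix units with $\mu_k+\mu_l>0$. Each $\partial_j\rho$ lies in this span, because $\rho_\theta\geq0$ in a neighborhood of $\theta_0$. The $\beta$-LDs are $L_j^\beta\coloneqq(\mathbb{J}_\rho^\beta)^{-1}(\partial_j\rho)$. They satisfy $(\F_\rho^\beta)_{ij}=\Tr(\partial_i\rho\,L_j^\beta)$ and $\Tr(\rho L_j^\beta)=\Tr\partial_j\rho=0$.

\bigskip
\textit{\textbf{Proof of Lemma~\ref{lem:known}.}}---
(a) Fix $\beta\in(-1,1)$, drop the subscript $\rho$, and put
\begin{align}
\tilde W_t\coloneqq\frac{W_t}{1-\beta t},\qquad s_t\coloneqq\frac{t}{1-\beta t},\qquad y\coloneqq Az,\qquad u\coloneqq A\dot\F y.
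\end{align}
Then $\F=\sum_t\tilde W_t$, $\dot\F=\sum_ts_t\tilde W_t$ and $\ddot\F=2\sum_ts_t^2\tilde W_t$. From $\ddot A=2A\dot\F A\dot\F A-A\ddot\F A$ and $\dot\F y=\F u$, we obtain
\begin{align}
\ddot a_z(\beta)=2u^\dag\F u-y^\dag\ddot\F y=-2\sum_t(s_ty-u)^\dag\tilde W_t(s_ty-u)\leq0.
\end{align}
If equality holds, then $\tilde W_tu=s_t\tilde W_ty$ for every $t$. For small $\delta$, this gives
\begin{align}
\F^{\beta+\delta}(y-\delta u)=\sum_t\frac{\tilde W_t(y-\delta u)}{1-\delta s_t}=\sum_t\tilde W_ty=z.
\end{align}
Thus $A(\beta+\delta)z=y-\delta u$, and the rational function $A(\cdot)z$ is affine.

(b) For $V\in\mathbb{S}^m$ we have $\Tr(G_zV)=z^\dag Vz$, so Eq.~\eqref{eq:YT} gives $\CH_\rho(G_z)\geq h_\rho(z)$. For the reverse inequality, suppose first that $\re z$ and $\im z$ are linearly independent. After a real linear change of parameters, we may take $z=e_1+\ii e_2$. Fix $\beta\in(-1,1)$, and put $y\coloneqq A_\rho(\beta)z$ and $Y\coloneqq\sum_jy_jL_j^\beta$. Then $\Tr(\rho Y)=0$ and $\Tr(Y\partial_j\rho)=z_j$. Writing $Y=X_1+\ii X_2$ with Hermitian $X_1,X_2$, we can therefore complete this pair to some $X\in\mathcal{X}_\rho$.

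Let $Z\coloneqq Z(X)$ and $\eta\coloneqq|\im Z_{12}|$. For $\epsilon>0$ and sufficiently large $M$, the real matrix $\re Z+\diag(\eta+\epsilon,\eta+\epsilon,M,\ldots,M)$ dominates $Z$. Hence
\begin{align}
\CH_\rho(G_z)\leq Z_{11}+Z_{22}+2\eta=\max_{\gamma=\pm1}\Tr\bigl(Y^\dag\mathbb{J}_\rho^\gamma(Y)\bigr).
\end{align}
The last trace is affine in $\gamma$. Its value at $\gamma=\beta$ is $y^\dag\F_\rho^\beta y=a_z(\beta)$, and its slope is $-y^\dag\dot\F_\rho^\beta y=\dot a_z(\beta)$. So
\begin{align}
\CH_\rho(G_z)\leq\max_{\gamma=\pm1}\bigl[a_z(\beta)+(\gamma-\beta)\dot a_z(\beta)\bigr],
\end{align}
and by continuity this holds for all $\beta\in[-1,1]$. Choose $\beta$ to maximize $a_z$. Then $(\gamma-\beta)\dot a_z(\beta)\leq0$ for $\gamma=\pm1$, which gives $\CH_\rho(G_z)\leq h_\rho(z)$.

In the remaining case, a change of phase makes $z$ real without changing either side, and $z=0$ is trivial. Take a real $z'$ independent of $z$. Since $G_z\leq G_{z+\ii\epsilon z'}$, we have $\CH_\rho(G_z)\leq h_\rho(z+\ii\epsilon z')$. Letting $\epsilon\to0$ finishes the proof.\hfill$\square$

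\bigskip
\textit{\textbf{Proof of Theorem~\ref{thm:petz}.}}---
Write $\Phi(\cdot)=\Tr_E(S\,\cdot\,S^\dag)$ with an isometry $S$. For $y\in\mathbb{C}^m$ and $|\beta|<1$, let $L\coloneqq\sum_jy_jL_j^\beta$, and let $L'$ be the corresponding operator for $\sigma$. Since $\Phi(\mathbb{J}_\rho^\beta(L))=\mathbb{J}_\sigma^\beta(L')$, we have $\Tr(\Phi^*(L')^\dag\mathbb{J}_\rho^\beta(L))=y^\dag\F_\sigma^\beta y$. Expanding the squares below then gives the standard monotonicity identity
\begin{align}
y^\dag(\F_\rho^\beta-\F_\sigma^\beta)y
=\frac{1-\beta}{2}\bigl\|[SL-(L'\otimes I)S]\rho^{1/2}\bigr\|_{\HS}^2
+\frac{1+\beta}{2}\bigl\|[SL^\dag-(L'^\dag\otimes I)S]\rho^{1/2}\bigr\|_{\HS}^2.\label{eq:defect}
\end{align}
In particular, $\F_\rho^\beta\geq\F_\sigma^\beta$.

(a) If the two families agree, the Holevo bounds agree by Eq.~\eqref{eq:YT}. Conversely, let $\Phi$ be lossless. The bound for $\sigma$ is then finite, so $\sigma$ is locally identifiable, and Theorem~\ref{thm:main} gives $\F_\sigma^\beta=\F_\rho^{r\beta}$. By monotonicity, $\F_\rho^\beta-\F_\rho^{r\beta}\geq0$ on $(-1,1)$. This difference vanishes at $\beta=0$, so its derivative there, $(1-r)\ii\,\mathcal{U}$, vanishes as well. Since $\mathcal{U}\neq0$, we conclude that $r=1$.

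(b) Let $\rho$ be faithful, and suppose that the families agree. Equation~\eqref{eq:defect} gives $SL=(L'\otimes I)S$, and hence $\Phi^*(L_j'^\beta)=L_j^\beta$ for all $|\beta|<1$. Let $L_{j,t}$ be the part of the SLD $L_j$ on the matrix units $\ket{l}\bra{k}$ with $t_{kl}=t$, and define $L'_{j,t}$ in the same way for $\sigma$. We have $L_j^\beta=\sum_tL_{j,t}/(1-\beta t)$. The functions $\beta\mapsto1/(1-\beta t)$ are linearly independent, so
\begin{align}
\Phi^*(L'_{j,t})=L_{j,t}\qquad\text{for all }j,t.\label{eq:components}
\end{align}
Comparing matrix elements in the eigenbasis of $\rho$ shows that
\begin{align}
\rho^{-1/2}(\partial_j\rho)\rho^{-1/2}=\sum_t\frac{L_{j,t}}{\sqrt{1-t^2}},\qquad
\partial_j\log\rho=\sum_t\frac{\artanh t}{t}\,L_{j,t},\label{eq:functions}
\end{align}
where $\artanh t/t$ equals $1$ at $t=0$. The same formulas hold for $\sigma$. The first formula and Eq.~\eqref{eq:components} give $\mathcal{P}(\partial_j\sigma)=\partial_j\rho$. Conversely, if a channel recovers $\rho$ and all $\partial_j\rho$, then monotonicity in both directions shows that the families agree.

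(c) A channel that recovers every $\rho_\theta$ also recovers the derivatives, so its existence implies losslessness as in (b). For the converse, note that all $\sigma_\theta$ have the support of $\Phi(I)$. At each point of $\Theta'$, Eq.~\eqref{eq:components} and the second formula in Eq.~\eqref{eq:functions} give $\partial_j\log\rho_\theta=\Phi^*(\partial_j\log\sigma_\theta)$. By continuity this holds on $\Theta$, and connectedness yields
\begin{align}
\log\rho_\theta-\log\rho_{\theta_0}=\Phi^*(\log\sigma_\theta-\log\sigma_{\theta_0}).
\end{align}
Taking the expectation in $\rho_\theta$, we obtain the equality of relative entropies $D(\rho_\theta\|\rho_{\theta_0})=D(\sigma_\theta\|\sigma_{\theta_0})$. Petz's theorem~\cite{Petz,JP} states that if a channel preserves the relative entropy of two faithful states, then the Petz map of the second state recovers the first. Thus $\mathcal{P}(\sigma_\theta)=\rho_\theta$ for every $\theta$.\hfill$\square$

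\bigskip
\textit{\textbf{Necessity of the hypotheses in Theorem~\ref{thm:petz}.}}---
Incompatibility cannot be dropped. Take $\omega_{\theta_1}\otimes\omega_{\theta_2}$, where $\omega$ is a faithful one-parameter model with $[\omega,\partial\omega]\neq0$, and measure the SLD of each factor. Input and output are compatible and have the same SLD QFI, so the channel is lossless. The output family is constant in $\beta$ and the input family is not, so no channel reverses the measurement.

Faithfulness cannot be dropped in (b). The following example uses the idea of lossless postselection~\cite{Jenne}. Take the pure qubit model proportional to $\ket{0}+(\theta_1+\ii\theta_2)\ket{1}$ at $\theta=0$, which is incompatible. Let $(\alpha_1,\alpha_2)$ and $(\alpha'_1,\alpha'_2)$ be distinct unit vectors with positive entries, and let $\Phi$ have the Kraus operators $\ket{e}\otimes\diag(\alpha_e,\alpha'_e)$, $e=1,2$. In Eq.~\eqref{eq:Wt}, block $e$ contributes $(\alpha_e\alpha'_e)^2/\alpha_e^2=(\alpha'_e)^2$ times the input matrices $W_{\pm1}$. These factors sum to one, so the whole QFI family is preserved. However, $\|\partial_1\sigma\|_1=2\sum_e\alpha_e\alpha'_e<2=\|\partial_1\rho\|_1$. Since channels contract the trace norm, none of them recovers $\partial_1\rho$.

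\bigskip
\textit{\textbf{Proof of Theorem~\ref{thm:order}.}}---
If the families are ordered, additivity gives $\F_{\rho\otimes\tau}^\beta\geq\F_{\sigma\otimes\tau}^\beta$. Equation~\eqref{eq:YT} then gives $\mathcal{V}_{\sigma\otimes\tau}\subset\mathcal{V}_{\rho\otimes\tau}$, so the Holevo bounds are ordered.

Conversely, suppose that $y^\dag\F_\rho^\beta y<y^\dag\F_\sigma^\beta y$ for some $y\in\mathbb{C}^m$ and $\beta\in(-1,1)$. Since $m\geq2$, a small perturbation makes $y$ and $\bar y$ linearly independent. Let $\tau$ be the pure qubit model in Eq.~\eqref{eq:qubit} with $s=1$. Then
\begin{align}
y^\dag\dot\F_\tau^\beta y=\frac{|y^\dag v|^2}{(1-\beta)^2}-\frac{|y^\top v|^2}{(1+\beta)^2}.
\end{align}
The numbers $y^\dag v$ and $y^\top v$ can be prescribed independently, so we can choose $v$ to make this expression equal to $-y^\dag\dot\F_\sigma^\beta y$. Put $z\coloneqq\F_{\sigma\otimes\tau}^\beta y$. Then $z^\dag\dot A_{\sigma\otimes\tau}(\beta)z=-y^\dag\dot\F_{\sigma\otimes\tau}^\beta y=0$, and Lemma~\ref{lem:known} gives
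\begin{align}
\CH_{\sigma\otimes\tau}(G_z)=z^\dag A_{\sigma\otimes\tau}(\beta)z=y^\dag\F_{\sigma\otimes\tau}^\beta y.
\end{align}
For any $B>0$ we have $z^\dag B^{-1}z\geq2\re(y^\dag z)-y^\dag By$. Applying this with $B=\F_{\rho\otimes\tau}^\beta$, we find
\begin{align}
\CH_{\rho\otimes\tau}(G_z)\geq z^\dag A_{\rho\otimes\tau}(\beta)z
\geq2y^\dag\F_{\sigma\otimes\tau}^\beta y-y^\dag\F_{\rho\otimes\tau}^\beta y
=\CH_{\sigma\otimes\tau}(G_z)+y^\dag(\F_\sigma^\beta-\F_\rho^\beta)y.
\end{align}
The last term is positive, so the ordering of the Holevo bounds fails for this qubit and this weight.\hfill$\square$

\end{document}
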